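# A LONG MEMORY IN THE SELF-ORGANIZING CLUSTER PROCESS

Claude

*Autonomous unpublished manuscript*

In the self-organizing cluster process a uniform random point of a cube in $\mathbf R^\nu$ pulls the nearest of $l$ particles a fraction $\alpha$ of the way toward itself. Burton and Faris proved that two runs with the same inputs merge after a random lag. We estimate this lag when $\alpha\in(0,1)$ is fixed, $l\to\infty$, and $C_0\log l\le\nu\le l^\kappa$, for suitable constants depending on $\alpha$. If one input is resampled after an initial period of $2e^\nu$ steps, then with high probability the two runs stay a fixed fraction of the diameter of the cube apart for $\exp(l^\gamma)$ steps, where $\gamma>0$. They do merge within $\exp(Cl\nu^2)$ steps. In particular, when $l$ is about $e^{R\nu}$ with $R>0$ small, the lag is doubly exponential in the dimension.

## 1. Introduction

The cluster process is Kohonen's learning algorithm with the neighborhoods removed. It is also known as competitive learning, or online $k$-means with constant step. We run it in the cube $Q=[-\sqrt3,\sqrt3]^\nu$ with the uniform measure $\mu$, so that the coordinates have variance one.

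**DEFINITION 1.** Fix $0<\alpha<1$. A state consists of $l$ particles in $Q$. At each step an independent input $\omega$ is drawn from $\mu$. The particle $x$ nearest to $\omega$ is the *winner*, and we say that it is *hit*. It moves to $x'=(1-\alpha)x+\alpha\omega$, and the other particles stay where they are. Ties are broken by a fixed rule.

Let $\delta(X,Y)$ be the least possible value, over all pairings of the particles of $X$ with those of $Y$, of the largest Euclidean distance within a pair. Drive two runs with the same inputs. Two effects then compete. A pair that is hit together shrinks by the factor $1-\alpha$. A pair that is split, with only one member hit, is torn apart.

Burton and Faris [4] proved that shrinking wins in the end. For $\nu\ge2$ they showed that $\delta(X_n,Y_n)\le e^{-\beta(n-W')}$, where $W'$ has an exponential tail. They called this property superstability. Their proof waits for a very unlikely string of inputs that brings the particles into pairs. It does not say whether such a wait is really needed.

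Define the *lag* $W$ to be the first time from which $\delta(X_n,Y_n)<1$ holds forever. Then $W\le W'+1$, whatever the rate $\beta$. We consider large systems in the range

$$C_0\log l\le\nu\le l^{\kappa},\tag{1}$$

where $C_0$ is large and $\kappa>0$ is small, both depending on $\alpha$. This includes the regime of vector quantization at a fixed small rate, $l=\lceil e^{R\nu}\rceil$. If $X_0$ is drawn from the invariant measure and $Y_0$ is any fixed state, we prove that with high probability

$$\exp(l^\gamma)\le W\le\exp(Cl\nu^2).$$

The lower bound does not need different initial states. It is enough to resample one input after the process has run for $2e^\nu$ steps. So in this range the process amplifies the effect of a single input, and keeps it, although it contracts infinitesimal perturbations.

The mechanism is an epidemic. In high dimension, two particles at a macroscopic distance are seldom hit by the same input. When a displaced particle is hit, the other run therefore moves an unrelated particle, and the disagreement spreads. The main obstacle is that particles are hit at very different rates. A particle near a corner may wait an exponential time, and a particle near the center may take almost every input. We must exclude, over the whole period, the possibility that a few particles do all the learning.

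Superstability for one-dimensional Kohonen maps was proved by Burton and Plaehn [5]. Bouton and Pagès [3] and Sadeghi [11] studied the ergodic behavior of multidimensional algorithms with constant step. We know of no earlier estimate of how the lag depends on $l$ and $\nu$.

Very long irregular transients in linearly stable systems were observed numerically by Crutchfield and Kaneko [6] and by Politi, Livi, Oppo and Kapral [9]. The phenomenon is called stable chaos [10]. Monteforte and Wolf [8] found sensitivity to a single spike in linearly stable neural networks. Bernard, Chanal and Krauth [1] related slow coupling of Markov chains to the spreading of damage. Our result establishes such behavior for the cluster process. We use the classical method of exponential tilting, and we are guided by the random energy model of Derrida [7]. Section 7 follows the starting and gluing scheme of [4].

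Section 2 introduces coordinates adapted to the competition. Lemmas 1–4 concern a single step. Lemmas 5–7 show that every run organizes itself and stays organized. Lemma 8 bounds the risk that a disagreement is lost. Theorem 1, the main result, gives the lower bound, and Theorem 2 gives the upper bound.

## 2. Scores and depths

Write $\langle x,y\rangle=\nu^{-1}\sum x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Set

$$a=\frac{\alpha}{2-\alpha},\qquad \lambda=\Big(\frac{2a\log l}{\nu}\Big)^{1/2}.$$

Constants $c,C$ depend only on $\alpha$. We write $o_\lambda$ for any quantity bounded in absolute value by a function of $\alpha$ and $\lambda$ that tends to zero with $\lambda$. We write $U\lesssim V$ for $U\le\nu^CV$.

The constants of this section, and the constants $c_0$ and $\gamma$ below, are chosen first. Then $C_0$ is taken large, which makes $\lambda$ small. Then $\kappa$ is taken small, so that the powers of $\nu$ that occur are negligible beside the positive powers of $l$ that occur. Finally $l$ is large, and in particular $1/\lambda\le\sqrt\nu$. "With high probability" means with probability tending to one as $l\to\infty$, uniformly in (1) and in the initial states.

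Define

$$G_z(\omega)=\frac{\langle\omega,z\rangle}{\lambda},\qquad b(z)=\frac{\|z\|^2-a}{2\lambda},\qquad B(\omega)=\frac{\|\omega\|^2-1}{2\lambda}.$$

We call $b(z)$ the *depth* of $z$. Depths lie in an interval of length $3/(2\lambda)$. The winner is the particle with the highest *score* $s_z=G_z-b(z)$. Let $h$ be the winning score. Put $\bar\alpha=\alpha(2-\alpha)$ and $D_z=\frac{1-a}2G_z+aB$. Expanding $\|x'\|^2$ gives two formulas for the new depth of the winner:

$$b(x')=(1-\bar\alpha)b(x)+\bar\alpha D_x=(1-\alpha)b(x)+\alpha(1-\alpha)h+\alpha^2B.\tag{2}$$

The moment generating function of a coordinate of $\omega$ is at most $e^{\theta^2/2}$. This and Hoeffding's inequality [2] give, for $u>0$,

$$\mu(\pm G_z\ge u)\le l^{-au^2/\|z\|^2},\qquad \mu(|B|\ge u)\le2l^{-au^2}.\tag{3}$$

Define $\Gamma$ by $1/\Gamma=(1-a)^2/4+a/5$, and note that $\Gamma\ge4$. The variable $\nu\lambda D_z$ is a sum of independent centered terms bounded by $3/2$. If $b(z)\le\beta$ and $\beta>0$, its variance is at most $\nu(a/\Gamma+\lambda\beta/2)$. Bernstein's inequality [2] gives

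$$\mu(D_z\ge u)\le l^{-u^2/(1/\Gamma+\lambda\beta/a)}\qquad(0<u\le\beta).\tag{4}$$

Let $\tau=1/(2-\alpha)=(1+a)/2$. The proof depends on the inequality $\Gamma>1+(1+\tau)^2$. This is equivalent to

$$65-48a+34a^2+24a^3+5a^4<80.$$

It holds for $0<a<1$, because the left side is convex, with values $65$ and $80$ at the endpoints. We can therefore fix $\beta_0\in(0.9,1)$, $\varepsilon\in(0,0.01)$ and $c_1\in(0,1)$ such that

$$(1+\varepsilon)^{-6}\Gamma\beta^2-1-(\beta+\tau+4\varepsilon)^2\ge2c_1\qquad(\beta\ge\beta_0).\tag{5}$$

Set $t=(1-\beta_0)/2$ and $A=10^5$. Fix $K$ with $aK^2\ge3(A+2)$. Fix an integer $q$ with $(1-\alpha)^{q-1}(K+1)\le t/4$, and put $d_0=a\alpha(1-\alpha)^{4q}$.

Let $\beta_j=\beta_0(1+\varepsilon)^j$ for integers $j$. Let $j_*$ be the first index with $\beta_j\ge100$, and $J$ the first with $\beta_j\ge3/(2\lambda)$. Put $\varphi(\beta)=\beta^2/(1+2\lambda\beta/a)$ and

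$$f_j=(\beta_j+\tau+4\varepsilon)^2\quad(0\le j<j_*),\qquad f_j=\tfrac32\varphi(\beta_j)\quad(j_*\le j\le J).$$

These exponents increase with $j$. We have $f_*:=f_{j_*}<16000$ and $l^{f_J}\le e^{0.6\nu}$.

An input is *$j$-steep* for a state if $D_z>(1+\varepsilon)^{-3}\max(b(z),\beta_j)$ for some particle $z$. By (2), an input that is not $j$-steep gives

$$b(x')\le\max(b(x)-c,\ \beta_{j-2}).\tag{6}$$

Steep inputs are rare:

$$\mu(j\text{-steep})\le l^{-f_j-c_1}\quad(1\le j<j_*),\qquad \mu(j\text{-steep})\le l^{-f_j-100}\quad(j_*\le j\le J).\tag{7}$$

To see this, sum (4) over the particles, taking $\beta=\max(b(z),\beta_j)$. The first bound follows from (5). For the second, the exponent in (4) is at least $2(1+\varepsilon)^{-6}\varphi(\beta_j)\ge1.88\,\varphi(\beta_j)$, and $\varphi(\beta_j)\ge9000$.

## 3. Shifting the input

A Gaussian vector can be translated at a known cost in probability. We need a substitute in the cube.

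Let $\Lambda(\theta)=\log(\sinh(\sqrt3\theta)/(\sqrt3\theta))$, and let $\theta(u)$ be the inverse function of $\Lambda'$. The continued fraction for $\coth$ gives $\theta/(1+\theta^2/5)\le\Lambda'(\theta)\le\theta$ for $\theta\ge0$. Hence $u\le\theta(u)\le u(1+u^2/2)$ for $0\le u\le1$.

For a vector $m$ with $|m|_\infty\le1$, let $\mu_m=e^{\mathcal L}\mu$, where

$$\mathcal L(\omega)=\sum_i\big[\theta(m_i)\omega_i-\Lambda(\theta(m_i))\big].$$

This is a product measure with mean $m$, and

$$\int\mathcal L\,d\mu_m=\sum_i\int_0^{m_i}\theta(u)\,du\le\Big(1+\frac{|m|_\infty^2}4\Big)\frac{\nu\|m\|^2}2.\tag{8}$$

Let $\Phi$ be the coordinatewise increasing map that carries $\mu$ to $\mu_m$. Then

$$\mu(\Phi S)=\int_Se^{-\mathcal L(\Phi\omega)}\,d\mu(\omega).\tag{9}$$

The $i$th marginal density of $\mu_m$ relative to $\mu$ is $1+O(|m_i|)$ and is bounded below. So $\Phi$ moves the $i$th coordinate by at most $C|m_i|$, and the mean displacement is $m_i$. By Hoeffding's inequality, for each $z\in Q$,

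$$\big|G_z(\Phi\omega)-G_z(\omega)-\langle m,z\rangle/\lambda\big|\le C|m|_\infty\tag{10}$$

outside a set of measure $l^{-A-2}$.

The following is the shifting lemma.

**LEMMA 1.** *Let $\mathcal Z\subset Q$ have at most $2l$ points, and let $S\subset Q$ be measurable.*

(a) *Suppose that $|v|_\infty\le C$ and $G_v\le u$ on $S$. There is a set $S'\subset Q$ with*
$$\mu(S')\ge l^{-2u-\|v\|^2/a-o_\lambda}\,(\mu(S)-l^{-A})$$
*such that each $\omega'\in S'$ comes from some $\omega\in S$ with $G_z(\omega')=G_z(\omega)+\langle v,z\rangle/a+o_\lambda$ for all $z\in\mathcal Z$.*

(b) *Suppose that $B\le-u$ on $S$, where $u>0$ is a constant. Then the same holds with $\mu(S')\ge l^{au^2/2}(\mu(S)-l^{-A})$ and $G_z(\omega')=G_z(\omega)+o_\lambda$.*

PROOF. For (a), take $m=\lambda v/a$. Remove from $S$ the exceptional sets in (10) for the points of $\mathcal Z$ and for a fixed multiple of $v$. Let $S'$ be the image of what remains. We have

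$$\mathcal L=\nu\big(\langle m,\omega\rangle-\|m\|^2/2+O(\lambda^3)\big)=\big(2G_v-\|v\|^2/a+o_\lambda\big)\log l.$$

On $S'$ we have $G_v\le u+\|v\|^2/a+o_\lambda$. Now apply (9).

For (b), use the bijection $\omega_i\mapsto\omega_i+\sigma\omega_i(3-\omega_i^2)$ with $\sigma=\lambda u/12$. Its displacements are centered and at most $2\sigma$, so Hoeffding's inequality applies as in (10). On $S$ the logarithm of its Jacobian is

$$\sum_i\log\big(1+3\sigma(1-\omega_i^2)\big)\ge\nu(-6\sigma\lambda B-36\sigma^2)\ge\tfrac12au^2\log l.\qquad\square$$

Call a state *calm* if $\mu(h\le\tau+\varepsilon)\ge1/\nu$. The access lemma says that in a calm state even a deep particle has a chance.

**LEMMA 2.** *Let $x$ be a particle of a calm state with $b(x)\le\beta_j$, where $0\le j\le J$. Let $Z$ be a set of other particles satisfying $|\langle x,z\rangle|\le(K+1)\lambda$ for $z\in Z$. Then $x$ outscores all of $Z$ with probability at least $l^{-f_j}$.*

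PROOF. Write $b=b(x)$. We have $b\ge-2$, since otherwise (3) would contradict calmness. Put $g=\max(b,\beta_0)+\tau+3\varepsilon$ if $b\le100$, and $g=1.05\,b$ if $b>100$. Take $m=\lambda gx/\|x\|^2$.

In both cases $|m|_\infty\le o_\lambda g$. In the second case $\|x\|^2\ge2\lambda b$, so $|m|_\infty<1$. Let $\Theta=ag^2/\|x\|^2$, which is at least $1$.

Start with $\{h\le\tau+\varepsilon\}$. Remove the inputs at which $G_x<-\varepsilon$, those at which (10) fails for some particle, and those at which

$$\mathcal L(\Phi\omega)>\big(1+|m|_\infty^2/4+\varepsilon/1000\big)\Theta\log l.$$

By (3), (8) and Hoeffding's inequality, we have removed measure at most $l^{-c}$. So the remaining set $S$ has measure at least $1/(2\nu)$.

On $\Phi S$ the score of $x$ is at least $g-b-\varepsilon-o_\lambda g$. The scores in $Z$ are at most $\tau+\varepsilon+o_\lambda g$, which is smaller. By (9), $\mu(\Phi S)\ge l^{-(g+\varepsilon)^2}$ in the first case. In the second case $\Theta=1.05^2\varphi(b)$, and $\mu(\Phi S)\ge l^{-1.5\varphi(b)}$. Each bound is at least $l^{-f_j}$. $\square$

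Call a set of particles *spread* if $|b(z)|\le K+1$ for each member and $|\langle z,z'\rangle|\le(K+1)\lambda$ for distinct members. The members of a spread set have $\|z\|^2=a+o_\lambda$. The next result is the crowd lemma.

**LEMMA 3.** *If a state contains a spread set $F$ of at least $l/2$ particles of depth at most $\beta_0$, then $\mu(h<t)\le l^{1-A}$.*

PROOF. Put $u=\beta_0+t<1$, and let $S=\{-K\le G_z\le u\text{ for all }z\in F\}$. By (3), $\mu(h<t)\le\mu(S)+l^{-A}$. Fix $u<u_1<u_2<1$ and an integer $r$ with $r(1-u_2^2)\ge A$.

Let $F'\subset F$ have $r$ members. Divide $[-K,u]$ into intervals of small constant length $\zeta$. There are numbers $g_z\in[-K,u]$ and a part of $S$, of measure at least $c\mu(S)$, on which $g_z\le G_z\le g_z+\zeta$ for all $z\in F'$. Shift this part by $v=\sum_{z\in F'}(u_1-g_z)z$. The exponent lost in Lemma 1(a) is at most

$$\sum_{z\in F'}\big[2(u_1-g_z)(g_z+\zeta)+(u_1-g_z)^2\big]+o_\lambda\le r\big(u_1^2+2\zeta(K+1)\big)+o_\lambda\le ru_2^2.$$

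On the image, $G_z\ge u_1-o_\lambda$ for $z\in F'$ and $G_z\le u+o_\lambda$ for $z\in F\setminus F'$. So the images for different $F'$ are disjoint. There are at least $cl^r$ of them, and hence

$$cl^{r(1-u_2^2)}\big(c\mu(S)-l^{-A}\big)\le1.$$

Thus $\mu(S)\le Cl^{-A}$. $\square$

The splitting lemma bounds unwanted events by a small multiple of the probability of winning. This relative form is what permits unequal hitting rates.

**LEMMA 4.** *Let $X^\circ$ and $Y^\circ$ be spread sets of at most $l$ particles each, with $\langle x,y\rangle\ge-(K+1)\lambda$ for $x\in X^\circ$, $y\in Y^\circ$. Let $p(x)$ be the probability that $x$ has the highest score in $X^\circ$. Let $E_x$ be the event that this happens and $|G_x|\le K$. Define $p(y)$ and $E_y$ similarly. There is a constant $c_0>0$ such that*

$$\mu(E_x\cap\{B\le-t/4\})\le l^{-c_0}p(x)+2l^{-A},\tag{11}$$

*and, if $\|x-y\|^2\ge d_0$,*

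$$\mu(E_x\cap E_y\cap\{G_x,G_y\ge t/2\})\le l^{-c_0}(p(x)+p(y))+4l^{-A}.\tag{12}$$

PROOF. Put $\eta=d_0/(3a)$, $\sigma=\eta t/4$, $c_0=\min(\sigma^2,at^2/64)$ and $\zeta=c_0/(4K+8)$. Let $F_x$ be the event that $G_x\le K+1$ and $s_x\ge s_z-\zeta$ for all $z\in X^\circ$. Shifting $F_x$ by $v=2\zeta x$ makes $x$ the best in $X^\circ$. So Lemma 1(a) gives

$$\mu(F_x)\le l^{c_0}p(x)+l^{-A}.\tag{13}$$

Lemma 1(b) carries the event in (11) into $F_x$, with a gain of $l^{at^2/32}\ge l^{2c_0}$. This and (13) prove (11).

For (12), let $\rho=\langle x,y\rangle/a$, so that $-o_\lambda\le\rho\le1-\eta$. By symmetry it suffices to treat the part of the event on which $G_y\ge G_x$. There $G_y-\rho G_x\ge\eta t/2-o_\lambda$. Take $v=-\sigma(y-\rho x)$. Then $G_v\le-2\sigma^2+o_\lambda$ and $\|v\|^2/a\le\sigma^2+o_\lambda$. So shifting by $v$ gains a factor of at least $l^{2\sigma^2}\ge l^{2c_0}$.

We also have $\langle v,x\rangle=o_\lambda$. For every other $z\in X^\circ$ we have $\langle v,z\rangle\le o_\lambda$, because $\langle y,z\rangle\ge-(K+1)\lambda$. The image therefore lies in $F_x$, and (13) applies again. $\square$

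## 4. The organizing lemma

Consider two runs from arbitrary initial states. They have the same inputs, except possibly at one prescribed step, where they receive independent inputs $\omega,\tilde\omega$. The following notions are defined together, by recursion in time.

**DEFINITION 2.** An input is *bad* if, for the current states, one of the following holds:

(i) $|B|>K$, or $|G_z|>K$ for a particle $z$ of either run;

(ii) it is $j_*$-steep for either run;

(iii) it gives $h<t$ in a run that is healthy.

A step is bad if it has a bad input. The step with two inputs is also bad if $|\langle\omega,\tilde\omega\rangle|>K\lambda$. All other steps are *good*.

A particle is *regular* if it has been hit at least $\nu$ times and its last $\nu$ hits were at good steps. It is *fresh* if it has been hit at least $\nu$ times since the last bad step, or since time zero if there has been none. A run is *healthy* if it has at least $l/2$ regular particles of depth at most $\beta_0$.

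A fresh particle is regular. A regular particle stays regular until it is hit at a bad step.

**LEMMA 5.**

(a) *The regular particles of a run form a spread set and have depth at most $\beta_{j_*}$. Regular particles $x,y$ of different runs satisfy $\langle x,y\rangle\ge-(K+1)\lambda$.*

(b) *A fresh particle $z$ satisfies $|\langle x,z\rangle|\le(K+1)\lambda$ for every other particle $x$ of its run.*

(c) *Suppose that $x'$ has just been hit and is now regular, and that $y$ is a regular particle of the other run that was not hit at this step. Then $\|x'-y\|^2\ge a\alpha$.*

(d) *Given the past, a step is bad with probability at most $l^{-f_*-10}$.*

PROOF. At a good step $|D_x|\le K$. So (2) and (6) give the bounds on the depths after $\nu$ good hits.

A good hit on one of two particles replaces their inner product $\xi$ by $(1-\alpha)\xi+\alpha\xi'$, with $|\xi'|\le K\lambda$. Particles of different runs may also be hit simultaneously. At a good step this replaces $\xi$ by $(1-\bar\alpha)\xi+\bar\alpha\xi'$, with $\xi'\ge-K\lambda$.

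For two regular particles, start from the last bad hit on either of them, or from time zero. At least $\nu$ of these replacements have occurred since, and $3(1-\alpha)^\nu\le\lambda$. This proves (a). For (b), start from the last bad step.

In (c), formula (2) shows that the previous position $x$ of $x'$ also had $\|x\|^2=a+o_\lambda$. Hence $\langle x',y\rangle\le(1-\alpha)a+o_\lambda$, and $\|x'-y\|^2\ge2a\alpha-o_\lambda$.

Part (d) follows from (3), (7) and Lemma 3, which applies to a healthy run by (a). $\square$

Now set

$$\gamma=\min(c_0,c_1)/10,\qquad\Delta=l^{2\gamma},\qquad n_0=\lceil e^\nu\rceil,\qquad H=3\lceil\exp(l^\gamma)\rceil.$$

We take $\kappa<\gamma$, so that $n_0\le\exp(l^\gamma)$. The counting lemma lets us replace conditional probabilities by actual counts on all time intervals at once.

**LEMMA 6.** *Let $p_n$ be the conditional probability, given the past, of an event determined at step $n$. Let $N(I)$ count the occurrences in $I$. Except with probability $2H^2e^{-\Delta/2}$, every interval $I\subset[1,H]$ satisfies*

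$$\tfrac12\sum_{n\in I}p_n-\Delta\le N(I)\le2\sum_{n\in I}p_n+\Delta.$$

PROOF. The variable $\exp\big(\theta N(I)-(e^\theta-1)\sum_Ip_n\big)$ has expectation at most one. Use Markov's inequality with $\theta=\pm\log2$, and sum over $I$. $\square$

We apply this to $\lesssim1$ sequences of events. With high probability all the resulting bounds hold, and we use them freely. Call a step calm for a run if the state of that run before the step is calm. The organizing lemma is the following.

**LEMMA 7.** *With high probability, both runs have these properties.*

(a) *Every interval $I\subset[1,H]$ with $|I|\ge l^2$ contains at least $|I|/\nu$ calm steps.*

(b) *At every time in $[n_0,H]$ the run is healthy, and the number of irregular particles is $\lesssim\Delta$.*

*Moreover, with high probability all particles are regular at time $n_0$.*

PROOF. *Step 1. Calm steps are frequent.* Call a step *rising* if $h>\tau+\varepsilon$, $B\ge-\varepsilon/4$, and $G_z\le(1+\varepsilon/8)\|z\|/\sqrt a$ for every particle $z$. By (3), a step that is not calm is rising with conditional probability at least $1-2/\nu$.

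At a rising step the winner has $b(x)\le2$. Otherwise $G_x\le(1+\varepsilon/8)(1+\lambda b(x)/a)<b(x)$, which would make $h$ negative. Hence $G_x\le1+\varepsilon/4$. By (2), the depth of the winner increases by

$$\alpha\big[(2-\alpha)h-G_x+\alpha B\big]\ge\alpha\varepsilon/2.$$

Any other step lowers the sum of the depths by at most $2\sqrt\nu$, and this sum stays in an interval of length $2l\sqrt\nu$. So at least $c|I|/\sqrt\nu$ steps of $I$ are not rising. By Lemma 6, their number is at most twice the number of calm steps, plus $4|I|/\nu+\Delta$. This proves (a).

*Step 2. Deep particles are released.* Let level $0$ consist of the particles of depth at most $\beta_0$ that are not fresh. For $1\le j\le J$, let level $j$ consist of all particles with depth in $(\beta_{j-1},\beta_j]$. Let $U_j(I)$ count the calm steps in $I$ before which level $j$ is the lowest nonempty level. We claim that

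$$U_j(I)\lesssim l^{f_j+1}\Delta+|I|\,l^{-c_1}.\tag{14}$$

For $j=0$, apply Lemma 2 to a particle of level $0$, with $Z$ the set of fresh particles. Lemma 5(b) supplies the hypothesis. Thus each step counted by $U_0$ has conditional probability at least $l^{-f_0}/2$ of being a good step whose winner is not fresh. There can be at most $\nu l$ such hits between consecutive bad steps. The number of bad steps in $I$ is at most $\Delta+2|I|l^{-f_*-10}$. Lemma 6 now gives (14).

For $j\ge1$, apply Lemma 2 to a particle of level $j$. Take for $Z$ the particles of depth at most $\beta_0$, all of which are fresh. With probability at least $l^{-f_j}$ the winner is outside $Z$, and then its depth exceeds $\beta_{j-1}$. By (7), the probability that this happens with an input that is not $j$-steep is at least $l^{-f_j}/2$.

By (6), such a hit lowers $\sum_z(b(z)-\beta_{j-2})_+$ by at least a positive constant. This sum is $\lesssim l$. It increases only at $j$-steep inputs, and then by $\lesssim1$. So the number of such hits in $I$ is $\lesssim l+|I|l^{-f_j-c_1}$. Lemma 6 again gives (14).

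*Step 3. Few particles are deep or irregular.* Put $T_j=\lceil l^{f_j+1+3\gamma}\rceil$. Then $T_j\ge l^2$ and $JT_J\le n_0$. By (14), an interval of length $T_j$ has $\sum_{i\le j}U_i(I)<|I|/\nu$. By (a), it therefore contains a time at which levels $0,\dots,j$ are all empty. At that time every particle of depth at most $\beta_j$ is fresh and has depth at most $\beta_0$.

Let $N_j(n)$ be the number of particles deeper than $\beta_j$ at time $n$. Then $N_J=0$. By (6), for some $n'\in[n-T_j,n]$,

$$N_{j-1}(n)\le N_j(n')+\#\{j\text{-steep inputs in }(n',n]\}.$$

Similarly, for some $n'\in[n-T_{j_*},n]$, the number of irregular particles at time $n$ is at most $N_{j_*}(n')$ plus the number of bad steps in $(n',n]$.

Iterate these inequalities from a time $n\ge n_0$. The $j$-steep inputs that are counted lie in the last $JT_j$ steps. By (7), their conditional probabilities sum to $\lesssim l^{1+3\gamma-c_1}$ for $j<j_*$, and to $\lesssim l^{-8}$ for $j\ge j_*$. The latter bound also holds for the bad steps.

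Lemma 6 gives $N_0(n)\le l/4$ and shows that $\lesssim\Delta$ particles are irregular. This proves (b). For the single time $n=n_0$, a union bound shows that with high probability none of the steps counted in the bound for irregular particles occurs. $\square$

## 5. Marking the disagreement

Suppose now that $X_0=Y_0$, and that the runs receive independent inputs at step $n_1=n_0+1$. We assign to each particle a weight $w\in\{0,1,\dots,q\}$. Particles of positive weight are *marked*, and $\Psi$ denotes the total weight in the two runs.

If all particles are regular at time $n_0$ and step $n_1$ is good, give weight $1$ to the particle of $X$ that moves at that step. All other weights start at zero.

A later step is *ordinary* if it is good, both runs are healthy before it, and both winners are regular before it. Only the weights of the two winners change, according to the following rules.

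- At a step that is not ordinary, both become zero.
- At an ordinary step with no marked winner, both remain zero.
- An ordinary step with a marked winner is a *failure* if $B\le-t/4$ or if both winners have weight $q$. Both weights then become zero.
- Any other ordinary step is a *success*. Each of the two weights increases by one, unless it is already $q$.

Marked particles are regular. A success raises $\Psi$ by at least one, and no step lowers it by more than $2q$. The graded weights give a newly marked particle time to recover from a very negative depth.

Let $V$ be the event that, in at least one run, the highest-scoring regular particle is marked. A step at which $V$ occurs is a success, a failure, or not ordinary. At all other steps no marked particle moves and no weight changes.

**LEMMA 8.** *If $x\in X_n$ and $y\in Y_n$ are regular and at least one is marked, then*

$$\|x-y\|^2\ge a\alpha(1-\alpha)^{2(w(x)+w(y))}\ge d_0.\tag{15}$$

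*At each step after $n_1$, the conditional probabilities given the past satisfy*

$$\mathbf P[\text{failure}]\le4\Psi\,l^{-c_0}\,\mathbf P[V]+l^{3-A}.\tag{16}$$

PROOF. At time $n_1$, Lemma 5(c) gives (15) unless $y$ is the particle that has just moved in $Y$. In that case the two inputs are nearly orthogonal, so $\langle x,y\rangle\le(1-\alpha)^2a+o_\lambda$, and (15) again holds.

Continue by induction. If neither particle is hit, nothing changes. If exactly one is hit, use Lemma 5(c). If both are hit, there is something to prove only at a success. Then the squared distance is multiplied by $(1-\alpha)^2$, while the sum of the weights increases by at least one. This proves (15).

The last $q-1$ hits on a particle of weight $q$ were successes. At each of them $h\ge t$ and $B>-t/4$. By (2), its depth is at least

$$-(1-\alpha)^{q-1}(K+1)-\alpha t/4\ge-t/2.$$

So when it wins at an ordinary step, it has $G_x=h+b(x)\ge t/2$.

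Apply Lemma 4 to the two sets of regular particles. Every failure belongs to the event in (11) for a marked particle, or to the event in (12) for two marked particles. There are at most $\Psi$ marked particles, and their probabilities $p(\cdot)$ sum to at most $2\mathbf P[V]$. Summing (11) and (12) gives (16). $\square$

## 6. Persistence of a single input

We can now prove the main result.

**THEOREM 1.** *For every $\alpha\in(0,1)$ there are positive constants $C_0,\kappa,\gamma,c$ with the following property. Let $l\to\infty$, with $C_0\log l\le\nu\le l^\kappa$. Start two runs in the same arbitrary state. Give them the same inputs, except at one prescribed step $n_1\ge2e^\nu$, where their inputs are independent. Then, with probability tending to one,*

$$\delta(X_n,Y_n)\ge c\sqrt\nu\qquad\text{for all }n_1\le n\le n_1+\exp(l^\gamma).$$

*Moreover, at every such time with $n\ge n_1+e^\nu$, one run has at least $l^\gamma$ particles whose distance from every particle of the other run is at least $c\sqrt\nu$. The convergence is uniform in $\nu$, $n_1$ and the initial state.*

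PROOF. By the Markov property we may restart the runs $n_0+1$ steps before time $n_1$. So assume $n_1=n_0+1$. Put $M=\lceil l^{3\gamma}\rceil$ and $T=\lceil l^{f_*+1}\rceil$, and note that $MT\le l^{f_*+2}\le e^\nu$.

*Step 1. Marked particles keep competing.* Every interval of $T$ steps in $(n_1,H]$ that begins with $\Psi\ge1$ contains an occurrence of $V$. Otherwise some marked particle stays fixed and regular throughout. At each calm step of its run, Lemmas 2 and 5(a) give $\mathbf P[V]\ge l^{-f_*}$. By Lemma 7(a), these probabilities sum to at least $l/\nu>2\Delta$. This contradicts Lemma 6.

*Step 2. The weight grows.* By Lemmas 5(d) and 7, with high probability all particles are regular at time $n_0$, no step in $[n_1,n_1+MT]$ is bad, and both runs remain healthy. Then $\Psi=1$ at time $n_1$, all particles stay regular in this interval, and the steps after $n_1$ in it are ordinary.

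Stop at the first step after $n_1$ that is a failure, is not ordinary, or brings $\Psi$ to at least $M$. Stop at $n_1+MT$ at the latest. At most $M$ occurrences of $V$ are seen, so the expected sum of their conditional probabilities is at most $M$. By (16), the probability of stopping at a failure is at most

$$4M^2l^{-c_0}+MT\,l^{3-A},$$

which tends to zero. By Step 1, with high probability $\Psi$ reaches $M$ by time $n_1+MT$ without ever decreasing.

*Step 3. The weight stays large.* Let $I\subset(n_1,H]$ be an interval with $1\le\Psi<M$ before each of its steps. Write $N_V$, $N_F$ and $N_O$ for the numbers of occurrences of $V$, failures, and steps that are not ordinary in $I$.

An irregular particle becomes regular after $\nu$ good hits, and a bad step hits only two particles. So Lemmas 5(d), 6 and 7(b) give

$$N_O\lesssim\Delta+|I|\,l^{-f_*-10}.$$

By (16) and Lemma 6,

$$N_F\le16Ml^{-c_0}(N_V+\Delta)+2|I|\,l^{3-A}+\Delta.$$

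By Step 1, $N_V\ge|I|/T-1$. Hence the change in $\Psi$ over $I$ is at least

$$N_V-(2q+1)(N_F+N_O)\ge\tfrac12N_V-\nu^C\big(\Delta+|I|l^{-f_*-10}\big)\ge-2\nu^C\Delta.$$

Suppose that $\Psi$, after reaching $M$, first falls below $M/2$ at a time $n\le H$. Apply the last bound to the interval that begins one step after the last time with $\Psi\ge M$. At time $n$ we get $\Psi\ge M-2q-2\nu^C\Delta>M/2$, a contradiction.

*Step 4. Marked particles are far from the other run.* During the growth phase there is a marked particle and all particles are regular. So (15) gives $\delta(X_n,Y_n)\ge\sqrt{d_0\nu}$.

Afterward one run has at least $M/(4q)$ marked particles. By (15), their Euclidean distance from the regular particles of the other run is at least $\sqrt{d_0\nu}$. Two marked particles of the same run satisfy $\|x-\tilde x\|^2=2a+o_\lambda>4d_0$. So an irregular particle can be closer than $\sqrt{d_0\nu}$ to at most one of them. There are only $\lesssim\Delta$ irregular particles, and at least $l^\gamma$ marked particles remain. The theorem follows with $c=\sqrt{d_0}$. $\square$

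Sensitivity to one input implies a lower bound for the lag from any fixed state.

**COROLLARY 1.** *Assume* (1). *Let $X_0$ have an invariant distribution, and let $Y_0$ be any fixed state. Drive the runs with the same inputs. Then with high probability $W>\exp(l^\gamma)$.*

PROOF. Realize $X_0$ as the state of a stationary run just after step $n_1=\lceil2e^\nu\rceil$. Resample that step to obtain a second state $\tilde X_0$, and drive it with the same later inputs. Put $n=\lfloor\exp(l^\gamma)\rfloor$.

Given all the randomness other than the two inputs at step $n_1$, the events $\{\delta(X_n,Y_n)<1\}$ and $\{\delta(\tilde X_n,Y_n)<1\}$ are independent and equally likely. By the Cauchy–Schwarz inequality,

$$\mathbf P[W\le n]^2\le\mathbf P[\delta(X_n,Y_n)<1]^2\le\mathbf P[\delta(X_n,\tilde X_n)<2].$$

The right side tends to zero by Theorem 1. $\square$

## 7. Eventual merging

The organizing lemma also gives a quantitative form of the argument of Burton and Faris.

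**THEOREM 2.** *Assume* (1). *Drive two runs from arbitrary initial states with the same inputs. With high probability $\delta(X_n,Y_n)\to0$ and $W\le\exp(Cl\nu^2)$.*

PROOF. *Step 1. Starting.* By Lemma 7, after $n_0$ steps all particles are regular with probability at least $1/2$. In that case pair them greedily, always choosing the closest remaining pair. Call the pairs $(x_i,y_i)$ and their midpoints $z_i$, and put $\rho_i=\langle x_i,y_i\rangle/a\ge-o_\lambda$.

For $i<j$, both $\rho'=\langle x_i,y_j\rangle/a$ and $\rho''=\langle x_j,y_i\rangle/a$ are at most $\rho_i+o_\lambda$. Near orthogonality within each run gives $\rho_i^2+(\rho'')^2\le1+o_\lambda$, so $\rho''\le3/4$. Consequently

$$\|z_j-z_i\|^2-\|z_j-x_j\|^2=a\Big[\frac{1+\rho_i-\rho'-\rho''}2+\rho_j\Big]+o_\lambda\ge\frac a{10}.$$

For $i>j$ we have $\|x_i-y_j\|\ge\|x_j-y_j\|$. The parallelogram law then gives

$$\|z_j-x_i\|^2-\|z_j-x_j\|^2\ge\tfrac12\|x_i-x_j\|^2\ge a/10,$$

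and the same holds for $y_i$.

Treat the pairs in order. For pair $j$, require $C\nu$ consecutive inputs to satisfy $\|\omega-z_j\|\le\zeta$, where $\zeta$ is a small constant. Inductively, each earlier pair lies within $2\zeta$ of its midpoint. So the two inequalities show that these inputs hit $x_j$ and $y_j$. Each such input has probability at least $(\zeta/4)^\nu$, since the allowed set contains $z_j+(\zeta/4)(Q-z_j)$.

At the end, partners are within Euclidean distance $e^{-3\nu}$, and distinct particles of $X$ are at distance at least $1$. This attempt succeeds with probability at least $\exp(-Cl\nu^2)$ from any pair of states. By repeating it, we reach such a configuration within $\exp(C'l\nu^2)$ steps with high probability.

*Step 2. Gluing.* Restart time at that configuration. The probability that the $n$th input is within $1/n$ of a particle of $X$ is at most $l(\sqrt3\,n)^{-\nu}$. The sum over $n$ tends to zero. If an input is at distance $r$ from the winner, then the moved particle is at distance at least $\alpha r$ from all the others. So with high probability, for every $n$, the particles of $X$ are at least $\alpha/n$ apart before step $n$.

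Let $\delta_n$ be the largest distance between partners at time $n$, as long as no split has occurred. Set it to zero from the first split onward. By Lemma 7, each block of $n_0$ steps hits every particle of $X$ with conditional probability at least $1/2$. Hence

$$\mathbf E\,\delta_n\le e^{-3\nu}(1-\alpha/2)^{\lfloor n/n_0\rfloor}.$$

A first split at step $n$ requires the distances from the input to two particles $x,\tilde x$ of $X$ to differ by at most $2\delta_{n-1}$. This confines the input to a slab of measure at most $C\nu\delta_{n-1}/|x-\tilde x|$, as one sees by integrating first in the coordinate where $x-\tilde x$ is largest. So the probability of a first split while the separation bound holds is at most

$$\sum_{n\ge1}Cl^2\nu\,n\,\mathbf E\,\delta_{n-1}\le Cl^2\nu\,n_0^2\,e^{-3\nu},$$

which tends to zero. If there is no split, the distance between partners stays below $1$ and tends to zero almost surely. $\square$

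**COROLLARY 2.** *Fix $\alpha\in(0,1)$ and $0<R<1/C_0$, and let $l=\lceil e^{R\nu}\rceil$. Take initial states as in Corollary 1. Then, with probability tending to one as $\nu\to\infty$,*

$$\gamma R\le\frac{\log\log W}{\nu}\le R+o(1).$$

PROOF. Condition (1) holds for large $\nu$. Apply Corollary 1 and Theorem 2. $\square$

The exponent $\gamma$ obtained here is small, and we have not determined the best one. The proof also gives no lower bound when $\nu$ is fixed and $l\to\infty$. Whether splitting produces an exponentially long lag in that limit remains open.
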